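\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\h}{\tfrac12}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}

\title{A glued nonlattice packing is a better quantizer than the best known 12-dimensional lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best known 12-dimensional quantizer is a lattice glued from two copies of $D_6$. Its normalized second moment is $0.070031\ldots$, and it is conjectured to be optimal among lattices. We construct a periodic nonlattice quantizer with congruent Voronoi regions and prove that its normalized second moment is below $0.0699$. It is obtained by gluing four copies of the face-centered cubic lattice, using $16$ glue words that do not form a group.
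\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} \emph{quantizer problem} asks how to place points in $\R^n$, at a given density, so that the mean squared distance to the nearest point is as small as possible \cite{gersho79}, \cite[Ch.~2]{splag}. Performance is measured by the normalized second moment (NSM), and most of the best known solutions are lattices.

For $n=12$, the standard example was long the Coxeter--Todd lattice $K_{12}$ \cite{conway84}, whose NSM is approximately $0.0700956$ \cite{dutour09}. Agrell, Pook-Kolb, and Allen \cite{glued} showed that gluing $E_6\times E_6$ or $D_6\times D_6$ gives better lattices. The second one has the NSM
\begin{equation}\label{e:old}
\frac{6\,492\,178\,537\,549}{92\,704\,053\,657\,600}\approx 0.070\,031\,226 .
\end{equation}
As noted in \cite{parametric}, lattices surpassing $K_{12}$ had also been found by Kudryashov and Yurkov \cite{ky10}. A later numerical optimization over $12$-dimensional lattices found nothing below \eqref{e:old}, and this value is now conjectured to be the lattice optimum \cite{optimization,parametric}.

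In a few lower dimensions, the best known lattices are beaten by nonlattice point sets. Agrell and Eriksson observed this for $D_7^+$ and $D_9^+$ \cite{agrell98}, and Ahrend and Dutour Sikiri\'c recently found examples for $n=5$ and $6$ by deforming $D_n^+$ \cite{ahrend26}. We know of no $12$-dimensional quantizer of any kind in the literature with an NSM below \eqref{e:old}.

In this paper, we construct a nonlattice quantizer in $12$ dimensions and prove that its NSM is less than $0.0699$. The gain over \eqref{e:old} is more than twice the gain of \eqref{e:old} over $K_{12}$. We follow \cite{glued} in gluing a product of root lattices, but our glue words are not closed under addition. Instead, they become a Hamming code under the Gray map, a device familiar from the theory of codes over $\Z_4$ \cite{hammons94}. This structure lets us bound the NSM by a few integrals in one variable, without determining the Voronoi region and without Monte Carlo estimates.

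\section{Quantizer Fundamentals}

A \emph{periodic packing} $P\subset\R^n$ is a union of finitely many distinct translates of a lattice $L$. Let $V$ be the volume per point of $P$, and let $\bx$ be uniformly distributed in $\R^n/L$. The NSM of $P$ is
\begin{equation}\label{e:nsm}
G(P)\triangleq\frac{\E\,\mathrm{dist}(\bx,P)^2}{nV^{2/n}} .
\end{equation}
If the isometries of $P$ act transitively on its points, then all Voronoi regions are congruent, and \eqref{e:nsm} is the usual NSM of one region about its generating point.

We use two standard inequalities. The first is the \emph{Brunn--Minkowski inequality} \cite{gardner02}. Consider a convex set in $\R^{12}\times\R$ with bounded sections, and let $H(t)$ be proportional to the volume of the section at height $t$. Then $H^{1/12}$, and hence $\ln H$, is concave on the interval where $H>0$. If $H(t_0)>0$ and the left derivative $H'(t_0)$ is negative, then bounding $H^{1/12}$ by its tangent gives
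\begin{equation}\label{e:tail}
\int_{t_0}^\infty H(t)\dd t\le\frac{12}{13}\,\frac{H(t_0)^2}{|H'(t_0)|}.
\end{equation}
If $t_0<t_1$, $H(t_0)\ge x>0$, and $H(t_1)\ge y>0$ with $x\ne y$, then bounding $\ln H$ by a chord gives
\begin{equation}\label{e:chord}
\int_{t_0}^{t_1}H(t)\dd t\ge(t_1-t_0)\frac{x-y}{\ln(x/y)}.
\end{equation}

The second is the continuous \emph{FKG inequality} \cite{karlin80}. If a random vector is uniform on a polytope that is closed under coordinatewise minima and maxima, then the probability of an intersection of increasing events is at least the product of their probabilities.

Throughout, $x_+\triangleq\max\{x,0\}$.

\section{Gluing Without a Group}\label{s:glue}

Gluing \cite{conway82} forms a union of cosets of an integer lattice $L$ in its dual $L^*$. The union is a lattice when the chosen cosets form a group, and only that case was searched in \cite{glued}.

Our component is the face-centered cubic lattice $D_3$, which consists of the vectors in $\Z^3$ with even coordinate sum and has $V=2$. Its dual $D_3^*$ is the union of the cosets $D_3+j\bg$ for $j\in\Z_4$, where $\bg=[\h\;\h\;\h]$. A set of \emph{glue words} $\Gamma\subseteq\Z_4^4$ thus defines the packing
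\begin{equation}\label{e:P}
P\triangleq\bigcup_{j_1j_2j_3j_4\in\Gamma}(D_3+j_1\bg)\times\cdots\times(D_3+j_4\bg)
\end{equation}
in $\R^{12}$. We call the four factors \emph{blocks.}

The \emph{Gray map} labels the symbols $0,1,2,3$ by the bit pairs $00,10,11,01$. Flipping the first bit, the second bit, or both bits sends $j$ to $1-j$, $3-j$, or $j+2$, respectively. These permutations of the cosets are induced by the isometries
\begin{equation}
\bx\mapsto\bg-\bx,\qquad \bx\mapsto3\bg-\bx,\qquad \bx\mapsto\bx+2\bg
\end{equation}
of $\R^3$. Suppose that the Gray image of $\Gamma$ is a binary linear code. Then adding a codeword corresponds to an isometry of $P$. Together with the translations by $D_3^4$, these isometries act transitively on $P$, whether or not $\Gamma$ is a subgroup of $\Z_4^4$.

\section{The New Quantizer}

\subsection{Glued $D_3\times D_3\times D_3\times D_3$}

Let $\Gamma$ consist of the four constant words and the twelve even permutations of $0123$:
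\begin{equation}\label{e:Gamma}
\begin{array}{cccc}
0000&1111&2222&3333\\
0123&1032&2301&3210\\
0231&1320&2013&3102\\
0312&1203&2130&3021 .
\end{array}
\end{equation}

\begin{theorem}\label{t:main}
The packing $P$ given by \eqref{e:P} and \eqref{e:Gamma} is not a lattice, its Voronoi regions are congruent, and
\[
G(P)<0.0699 .
\]
\end{theorem}

The first claim holds because $0123+1111=1230\notin\Gamma$. For the second, write the four first bits of a Gray image before the four second bits. The image of \eqref{e:Gamma} is then the binary row space $\mathcal{H}$ of
\begin{equation}
\left[\begin{array}{cccc|cccc}
1&1&1&1&0&0&0&0\\
0&0&0&0&1&1&1&1\\
1&1&0&0&1&0&1&0\\
1&0&1&0&1&0&0&1
\end{array}\right],
\end{equation}
which is an extended Hamming code. Hence Section~\ref{s:glue} applies.

The volume per point is $V=2^4/16=1$. Each point has $48$ neighbors at squared distance $2$, followed by $1152$ at $5/2$ and $512$ at $3$. The two lattices of \cite{glued} have the same density and minimum distance, but their kissing numbers are $144$ and $120$.

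The rest of this section proves the bound on $G(P)$.

\subsection{Reduction to Three Expectations}

A uniform point of $\R^3/D_3$ can be written as $j\bg+\be$, where $j$ is uniform in $\Z_4$ and $\be$ is independent of $j$ and uniform in the Voronoi region of $D_3^*$. This region is the truncated octahedron $\max|e_i|\le1/2$, $\sum|e_i|\le3/4$. It has volume $1/2$ and NSM $19/(192\sqrt[3]{2})$ \cite[Ch.~21]{splag}, so $\E\|\be\|^2=19/128$.

Coordinate permutations and even sign changes preserve every coset of $D_3$ in $D_3^*$. Using these $24$ maps, we may assume that $\be=[x\;y\;z]$ with $x\ge y\ge|z|$. The points $[\h\;\h\;\h]$, $[\h\;\h\;{-\h}]$, and $[1\;0\;0]$ lie in the cosets $1$, $3$, and $2$. Their squared distances from $\be$ exceed $\|\be\|^2$ by $u/4$, $v/4$, and $w/4$, where
\begin{gather*}
u=3-4(x+y+z),\qquad v=3-4(x+y-z),\\
w=4-8x .
\end{gather*}
The triple $(u,v,w)$ is uniform in the polytope
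\begin{equation}\label{e:R}
R\triangleq\Big\{u,v,w\ge0\colon\ u,v\le1+\frac w2,\ \ w\le1+\frac{u+v}2\Big\}.
\end{equation}
Its volume is $16/3$, so the density is $c\triangleq3/16$.

If $j$ is odd, we interchange the names $u$ and $v$. Since $R$ is symmetric in $u$ and $v$, the triple is still uniform in $R$ and independent of $j$. Now $u$, $v$, and $w$ are the \emph{costs} of flipping the first bit, the second bit, and both bits of the label of $j$.

Doing this in each block gives a uniform $8$-bit label and, independently of it, four independent triples $(u_i,v_i,w_i)$. We reach a point of $P$ by flipping any pattern of bits in the same coset of $\mathcal H$ as the label. Searching this coset for a cheap pattern is the principle of soft syndrome decoding; see, e.g., \cite{snyders89}. We name each pattern by its total cost.

No two of the $16$ patterns
\[
0;\qquad u_i,\ v_i;\qquad w_i;\qquad u_1+u_2,\ u_1+u_3,\ u_1+u_4
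\]
differ by a codeword, so they represent all cosets. The code $\mathcal H$ and the distribution of the costs are preserved by even permutations of the blocks. They are also preserved by odd permutations combined with interchanging the two bits in every block. These symmetries are transitive on each of the above classes, which have sizes $1$, $8$, $4$, and $3$. It therefore suffices to study the cosets of $u_1$, $w_1$, and $u_1+u_2$.

Define
\begin{align*}
Y_1&\triangleq\min\{w_2+v_4,\ w_3+v_2,\ w_4+v_3\},\\
Y_2&\triangleq\min\{u_2+v_3,\ u_3+v_4,\ u_4+v_2\},\\
Y_3&\triangleq\min\{u_1+u_2,\ v_2+v_4,\ u_4+u_3,\ v_3+v_1\},\\
X_1&\triangleq\min\{u_1,Y_1\},\qquad X_2\triangleq\min\{w_1,Y_2\},\\
Z_1&\triangleq\min\{X_1,\ u_2+u_3+u_4\},\\
Z_3&\triangleq\min\{Y_3,\ w_2+w_3,\ w_1+w_4\}.
\end{align*}
The other patterns in $Z_1$ differ from $u_1$ by the images of $1203$, $1320$, $1032$, and $1111$. Those in $X_2$ differ from $w_1$ by the images of $2130$, $2013$, and $2301$. Those in $Z_3$ differ from $u_1+u_2$ by the images of $1203$, $1111$, $2130$, $1320$, and $3102$. Since $V=1$, it follows from \eqref{e:nsm} that
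\begin{equation}\label{e:main}
48\,G(P)\le\frac{19}8+\frac12\E Z_1+\frac14\E X_2+\frac3{16}\E Z_3 .
\end{equation}
We first bound $\E X_1$, $\E X_2$, and $\E Y_3$, and then account for the additional patterns in $Z_1$ and $Z_3$.

\subsection{The Leading Terms}

Let $\varphi(x)\triangleq(1+x)/2-2(x-1)_+$ and $\psi(x)\triangleq1+x/2$. The densities of $(u,v)$, $(v,w)$, $u$, and $w$ are $cK$, $cN$, $ca$, and $cb$, where $K$, $N$, $a$, and $b$ are lengths or areas of sections of $R$. For all $u,v\ge0$,
\begin{equation}\label{e:Kall}
K(u,v)=\Big(1+\frac{u+v}2-2(\max\{u,v\}-1)_+\Big)_+ .
\end{equation}
For arguments in $[0,2]$,
\begin{align}
K(u,v)&=\varphi(u)+\varphi(v)+2(\min\{u,v\}-1)_+,\label{e:K}\\
N(v,w)&=\psi(w)-\Delta(v,w),\\
\Delta(v,w)&\triangleq(2w-2-v)_++\psi(w)\mathbf 1\{v>\psi(w)\},\\
a(u)&=2+u+u^2/12-(u^2-1)_+,\\
b(w)&=\psi(w)^2-2(w-1)_+^2,
\end{align}
and $0\le\Delta(v,w)\le\psi(w)$. On $[2,3]$, $a(u)=4(3-u)^2/3$.

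Put $S(t)\triangleq\Pr\{u>t\}$, $T(t)\triangleq\Pr\{w>t\}$, and $d\triangleq(t-1)_+$. Then $S(t)=1$ for $t\le0$, and
\begin{align*}
S(t)&=\begin{cases}
1-3t/8-3t^2/32-t^3/192,&0\le t\le1,\\
(101-111d+15d^2+11d^3)/192,&1\le t\le2,\\
(3-t)_+^3/12,&t\ge2,\end{cases}\\
T(t)&=\begin{cases}
1-3t/16-3t^2/32-t^3/64,&0\le t\le1,\\
(45-27d-9d^2+7d^3)/64,&1\le t\le2.\end{cases}
\end{align*}

We evaluate $h_i(t)\triangleq\Pr\{Y_i>t\}$ for $0\le t\le2$ by inclusion--exclusion over the events that one of the sums in $Y_i$ is at most $t$. The terms are expressed through the pairing
\[
(f|g)\triangleq\iint_{x,y\ge0,\ x+y\le t}f(x)g(y)\dd x\dd y .
\]
The pairing of $(x-i)_+^k/k!$ with $(y-j)_+^l/l!$ equals $(t-i-j)_+^{k+l+2}/(k+l+2)!$, which gives Table~\ref{t:pair}. We write $f^{[k]}$ for the $k$-fold integral of $f$ from $0$.

\begin{table*}
\caption{Pairings for $0\le t\le2$, where $d=(t-1)_+$.}
\label{t:pair}
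\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{ll}
\hline
Pairing&Value\\
\hline\hline
$\alpha\triangleq(1|1)$&$t^2/2$\\
$\beta\triangleq(1|\varphi)$&$t^2/4+t^3/12-d^3/3$\\
$\gamma\triangleq(\varphi|\varphi)$&$t^2/8+t^3/12+t^4/96-d^3/3-d^4/12$\\
$\lambda\triangleq(1|\psi)$&$t^2/2+t^3/12$\\
$p\triangleq(a|1)$&$t^2+t^3/6+t^4/144-d^3/3-d^4/12$\\
$q\triangleq(a|\varphi)$&$t^2/2+t^3/4+7t^4/288+t^5/1440-5d^3/6-d^4/6-d^5/90$\\
$r\triangleq(a|a)$&$2t^2+2t^3/3+5t^4/72+t^5/360+t^6/25920-4d^3/3-d^4/2-7d^5/180-d^6/1080$\\
$(a|b)$&$t^2+t^3/2+13t^4/144+t^5/180+t^6/8640-d^3/3-d^4/2-7d^5/120-d^6/432$\\
$(a|\psi)$&$t^2+t^3/3+t^4/36+t^5/1440-d^3/3-d^4/8-d^5/120$\\
$(b|1)$&$t^2/2+t^3/6+t^4/48-d^4/6$\\
$(\psi|\psi)$&$t^2/2+t^3/6+t^4/96$\\
\hline
\end{tabular}
\end{table*}

For $Y_1$, one event has probability $c^2(a|b)$. Two events share one block, and their joint probability is $c^3\{(b|1)(a|\psi)-J[b,a]\}$, where
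\begin{align*}
J[f,g]&\triangleq\int_0^t\!\!\int_0^t\Delta(v,w)f^{[1]}(t-v)g^{[1]}(t-w)\dd v\dd w\\
&=\int_0^d\Big(4f^{[1]}(1-d+2\rho)\,g^{[3]}(\rho)\\
&\qquad+2(t-\rho)f^{[2]}(\rho)\,g^{[1]}(1-d+2\rho)\Big)\dd\rho .
\end{align*}
The two terms come from the two terms of $\Delta$, by substituting $\rho=d-v/2$ and $\rho=d-w/2$. For all three events, we apply $\prod(1-\theta_i)\ge1-\sum\theta_i$ with $\theta_i=\Delta(v_i,w_i)/\psi(w_i)\in[0,1]$. Their joint probability is thus at least $c^3(\lambda^3-3\lambda J[\psi,1])$. Consequently
\begin{align}
h_1\le\bar h_1\triangleq1&-3c^2(a|b)+3c^3\big\{(b|1)(a|\psi)-J[b,a]\big\}\notag\\
&-c^3\big(\lambda^3-3\lambda J[\psi,1]\big),\label{e:h1}
\end{align}
with equality for $t\le1$. Here $J[\psi,1]=d^3/3+d^4/2+d^5/5+d^6/45$ and, to six decimals,
\begin{align*}
J[b,a]={}&0.842593d^3+1.462963d^4+0.720139d^5\\
&+0.154977d^6-0.071648d^7\\
&-0.009963d^8-0.000339d^9 .
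\end{align*}

For $Y_2$ and $Y_3$, regard the blocks as vertices and the sums as edges. They form a cycle of length $3$ or $4$. In an intersection of events, a block on one edge contributes the density $ca$, and a block on two edges contributes $cK$. On $[0,t]^2$, the last term of \eqref{e:K} is
\[
2\int_0^d\chi_\rho(u)\chi_\rho(v)\dd\rho,\qquad\chi_\rho(x)\triangleq\mathbf 1\{x>t-\rho\}.
\]
Hence $K$ is a superposition of product functions, and each integral splits into pairings, one per edge. We have $(\chi_\rho|f)=f^{[2]}(\rho)$, which equals $\alpha(\rho)$, $\beta(\rho)$, or $p(\rho)$ for $f=1$, $\varphi$, or $a$. Also $(\chi_\rho|\chi_{\rho'})=0$ since $t\le2$, so adjacent blocks cannot both contribute the last term of \eqref{e:K}.

Let $\ip fg\triangleq2\int_0^df(\rho)g(\rho)\dd\rho$. Apart from one factor $c$ per block, a single edge gives $r$, and paths with two and three edges give
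\begin{align*}
\Pi_2&=2pq+\ip pp,\\
\Pi_3&=\alpha q^2+2\beta pq+\gamma p^2+2q\ip p\alpha+2p\ip p\beta .
\end{align*}
The cycles with three and four edges give
\begin{align*}
C_3={}&2\beta^3+6\alpha\beta\gamma+3\big(\alpha\ip\beta\beta+2\beta\ip\alpha\beta+\gamma\ip\alpha\alpha\big),\\
C_4={}&2\beta^4+12\alpha\beta^2\gamma+2\alpha^2\gamma^2\\
&+8\big(\alpha\beta\ip\beta\beta+(\beta^2+\alpha\gamma)\ip\alpha\beta+\beta\gamma\ip\alpha\alpha\big)\\
&+4\big(\ip\alpha\alpha\ip\beta\beta+\ip\alpha\beta^2\big).
\end{align*}
The three lines of $C_4$ collect the cases in which no block, one block, or two opposite blocks contribute the last term of \eqref{e:K}. Therefore
\begin{align}
h_2&=1-3c^2r+c^3(3\Pi_2-C_3),\label{e:h2}\\
h_3&=1-4c^2r+4c^3\Pi_2+c^4(2r^2-4\Pi_3+C_4).\label{e:h3}
\end{align}

\begin{table*}
\caption{The polynomials \eqref{e:h1}--\eqref{e:h3}. Each coefficient is given with an error below $10^{-6}$.}
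\label{t:poly}
\centering
\renewcommand\arraystretch{1.15}
\begin{tabular}{r|rrr|rrr}
\hline
&\multicolumn{3}{c|}{Coefficient of $t^k$ on $[0,1]$}&\multicolumn{3}{c}{Coefficient of $d^k$ on $[1,2]$}\\
$k$&$\bar h_1$&$h_2$&$h_3$&$\bar h_1$&$h_2$&$h_3$\\
\hline\hline
0&$1$&$1$&$1$&$0.848883$&$0.745172$&$0.675615$\\
1&$0$&$0$&$0$&$-0.333657$&$-0.513208$&$-0.620122$\\
2&$-0.105469$&$-0.210938$&$-0.281250$&$-0.192546$&$-0.209184$&$-0.180934$\\
3&$-0.052734$&$-0.070313$&$-0.093750$&$0.036037$&$0.207877$&$0.321161$\\
4&$0.000366$&$0.012451$&$0.026489$&$0.055360$&$0.023145$&$-0.001335$\\
5&$0.006006$&$0.012891$&$0.023779$&$-0.005708$&$-0.045326$&$-0.087326$\\
6&$0.000949$&$0.001919$&$0.002970$&$-0.003628$&$0.004972$&$0.016422$\\
7&$-0.000176$&$-0.000568$&$-0.001874$&$0.003684$&$0.003947$&$0.011643$\\
8&$-0.000055$&$-0.000246$&$-0.000762$&$0.000986$&$-0.001323$&$-0.004268$\\
9&$-0.000004$&$-0.000025$&$-0.000036$&$0.000062$&$0.000139$&$-0.000363$\\
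10&&&$0.000038$&&&$0.000391$\\
11&&&$0.000010$&&&$-0.000068$\\
12&&&$0.000001$&&&$0.000004$\\
\hline
\end{tabular}
\end{table*}

On each of $[0,1]$ and $[1,2]$, the functions \eqref{e:h1}--\eqref{e:h3} are polynomials with rational coefficients. They are expanded in Table~\ref{t:poly}. Termwise integration over the two intervals gives
\begin{align*}
\textstyle\int_0^2S\bar h_1\dd t&\approx0.749098+0.193576<0.94269,\\
\textstyle\int_0^2Th_2\dd t&\approx0.805158+0.242719<1.04790,\\
\textstyle\int_0^2h_3\dd t&\approx0.892180+0.374032<1.26623 .
\end{align*}
These upper bounds, and those below, allow for the rounding in the table.

It remains to cover $t>2$. The variables $X_i$ and $Y_i$ are concave functions on the $12$-dimensional polytope $R\times R\times R\times R$, so the Brunn--Minkowski inequality applies to their tail probabilities. Since $h_1(1)>0.848$ and $h_1(2)<0.41$, log-concavity gives $h_1(2+y)\le0.41e^{-0.72y}$ for $y\ge0$. With $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
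\[
\int_2^\infty Sh_1\dd t\le\frac{0.41}{48}\Big(1-\frac{0.72}5+\frac{0.72^2}{30}\Big)<0.00746 .
\]
Moreover, $T(2)=1/4$, $T'(2)=-3/8$, and, with left derivatives,
\begin{align*}
h_2(2)&<0.21623,&h_2'(2)&<-0.3938,\\
h_3(2)&<0.13084,&h_3'(2)&<-0.3145 .
\end{align*}
By \eqref{e:tail}, $\int_2^\infty Th_2\dd t<0.01503$ and $\int_2^\infty h_3\dd t<0.05025$.

The first block is independent of $Y_1$ and $Y_2$, so $\E X_1=\int_0^\infty Sh_1\dd t$ and $\E X_2=\int_0^\infty Th_2\dd t$. Altogether,
\begin{equation}\label{e:lead}
\E X_1<0.9502,\quad\E X_2<1.0630,\quad\E Y_3<1.3165 .
\end{equation}

\subsection{The Gain in $Z_1$}

We have $\E X_1-\E Z_1=\int_0^\infty A(t)\dd t$, where
\[
A(t)\triangleq\Pr\{u_1>t,\ Y_1>t,\ u_2+u_3+u_4\le t\}.
\]
The event is described by inequalities that are linear in the costs and $t$, so \eqref{e:chord} applies to $A$. It thus suffices to bound $A$ from below at a few points $t\le7/4$.

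Condition on $u_2,u_3,u_4\le t$. Each pair $(v_i,w_i)$ is then uniform on a section of \eqref{e:R}, and such a section is closed under coordinatewise minima and maxima. By the FKG inequality, the conditional probability of $Y_1>t$ is at least the product of the three conditional probabilities of $w_i+v_j>t$.

On $[0,2]$ we have $a(u)\ge\underline a(u)\triangleq2+u-3(u-1)_+$. This is clear on $[0,1]$, and it follows from the concavity of $a$ on $[1,2]$. Also,
\[
K(u,v)\le1+\frac{u+v}2-2(u-1)_+\le\frac{\underline a(u)\psi(v)}2
\]
on $[0,2]^2$. The last inequality is piecewise bilinear and need only be checked for $u\in\{0,1,2\}$ and $v\in\{0,2\}$. Thus, on $[0,2]$, the conditional density of $v_j$ is at most $\psi/2$. That of $w_i$ is $N(u_i,\cdot)/a(u_i)\le\psi/a(u_i)$. Hence $w_i+v_j\le t$ has conditional probability at most $(\psi|\psi)/(2a(u_i))$.

Let $\nu\triangleq2-(\psi|\psi)/2$. For $0\le u\le t\le7/4$, we have $\nu>0.7$ and $\nu+u-3(u-1)_+>0$. Each of $w_2,w_3,w_4$ occurs once in $Y_1$, so
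\begin{align}
\frac{A(t)}{c^3}&\ge S(t)\!\int\limits_{u_2+u_3+u_4\le t}\prod_{i=2}^4\big(\nu+u_i-3(u_i-1)_+\big)\dd u_i\notag\\
&=S(t)\Big(\frac{\nu^3t^3}6+\frac{\nu^2t^4}8+\frac{\nu t^5}{40}+\frac{t^6}{720}\notag\\
&\qquad\qquad-\frac{3\nu^2d^4}8-\frac{3\nu d^5}{20}-\frac{d^6}{80}\Big),\label{e:A}
\end{align}
where the integral is over $u_i\ge0$. Table~\ref{t:gain} lists values of \eqref{e:A}. Applying \eqref{e:chord} between consecutive entries yields
\begin{equation}\label{e:gain1}
\E X_1-\E Z_1>0.574\,c^3>0.00378 .
\end{equation}

\begin{table}
\caption{The lower bounds \eqref{e:A} and \eqref{e:B}, rounded down, with approximate values of their parameters.}
\label{t:gain}
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{c|cc|ccc}
\hline
$t$&$\nu$&$A/c^3\ge$&$\mu$&$\sigma$&$B/c^2\ge$\\
\hline\hline
$1/4$&1.98305&0.020&0.98779&0.5&0.035\\
$1/2$&1.92676&0.141&0.94914&0.5&0.142\\
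$3/4$&1.82257&0.377&0.88094&0.5&0.287\\
$1$&1.66146&0.606&0.77995&0.5&0.400\\
$5/4$&1.43390&0.657&0.64385&0.5&0.409\\
$3/2$&1.12988&0.478&0.51199&0.45015&0.325\\
$7/4$&0.73891&0.200&0.38116&0.39421&0.199\\
$2$&&&0.26040&0.33191&0.085\\
\hline
\end{tabular}
\end{table}

\subsection{The Gain in $Z_3$}

We first show that, within one block,
\begin{equation}\label{e:pqd}
\Pr\{u>x,\ v>y\}\ge S(x)S(y)\quad\text{for }x,y\le2 .
\end{equation}
We may assume $0<x\le y$. The claim is equivalent to $\Pr\{u\le x,v\le y\}\ge\Pr\{u\le x\}\Pr\{v\le y\}$, and also to $\Pr\{v>y\mid u\le x\}\le S(y)$. If $y\le1$, the former holds because
\[
cxy\Big(1+\frac{x+y}4\Big)\ge c^2xy(2+0.53x)(2+0.53y).
\]
If $1\le y\le2$ and $0<s\le y$, then \eqref{e:Kall} gives
\[
\Pr\{v>y\mid u=s\}=\frac{(6+s-3y)^2}{12\,a(s)} .
\]
This is nondecreasing in $s$. Indeed, for $s<1$ the logarithmic derivative of the numerator is at least $1/2$ and that of $a$ is at most $1/2$, while $a$ decreases on $[1,2]$. It therefore suffices to treat $x=y=1+\delta$ with $0\le\delta\le1$. In this case \eqref{e:Kall} gives $\Pr\{u>y,v>y\}=(2-\delta)^3/24$, whose square root is at least
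\[
\frac{1-3\delta/4}{\sqrt3}\ge\frac{101-85\delta}{192}\ge S(y).
\]
This proves \eqref{e:pqd}.

Now let
\begin{align*}
B(t)&\triangleq\Pr\{Y_3>t,\ w_2+w_3\le t\},\\
W(t)&\triangleq\Pr\{Y_3>t,\ w_2+w_3\le t,\ w_1+w_4\le t\}.
\end{align*}
The block permutation $(12)(34)$ preserves $Y_3$ and interchanges $w_2+w_3$ with $w_1+w_4$. Hence
\begin{equation}\label{e:BW}
\E Y_3-\E Z_3\ge\int_0^2\big(2B(t)-W(t)\big)\dd t .
\end{equation}

Fix $t\le2$. Conditioning on blocks $2$ and $3$ and applying \eqref{e:pqd} to blocks $1$ and $4$ gives $B(t)\ge c^2(f|f)$. Here $f(w)\ge0$ is the integral of $S(t-u)S(t-v)$ over the section of $R$ at height $w\le t$. This section is the square $[0,\psi(w)]^2$ without the triangle $u+v<2w-2$. The triangle has area $2(w-1)_+^2$. In it, $\min\{u,v\}<t-1$, so the integrand is at most $S(1)<0.53$. Thus
\begin{gather*}
f(w)\ge m(w)^2-1.06(w-1)_+^2,\\
m(w)\triangleq\int_0^{\psi(w)}S(t-u)\dd u .
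\end{gather*}
The function $m$ is convex, so it lies above its tangent $\ell(w)=\mu+\sigma w$ at $w=1/2$. With $p=0$ for negative arguments,
\[
\sigma=\h S(t-\tfrac54),\qquad
\mu=\tfrac54-c\,p(t)+c\,p(t-\tfrac54)-\tfrac\sigma2 .
\]
Both are positive at the points of Table~\ref{t:gain}. In $(f|f)$, at most one of the two arguments exceeds $1$. We bound first a factor whose argument is at most $1$, and then the other factor. This gives $(f|f)\ge(\ell^2|\ell^2)-2.12\,((w-1)_+^2|\ell^2)$, that is,
\begin{align}
\frac{B(t)}{c^2}\ge{}&\frac{\mu^4t^2}2+\frac{2\mu^3\sigma t^3}3+\frac{\mu^2\sigma^2t^4}3+\frac{\mu\sigma^3t^5}{15}+\frac{\sigma^4t^6}{180}\notag\\
&-1.06\Big(\frac{\mu^2d^4}6+\frac{\mu\sigma d^5}{15}+\frac{\sigma^2d^6}{90}\Big).\label{e:B}
\end{align}
Like $A$, the function $B$ is log-concave. Table~\ref{t:gain} and \eqref{e:chord} give $\int_0^2B\dd t>0.4458\,c^2$.

To bound $W$, fix $w_1,\ldots,w_4$, which range over a set of volume $t^4/4$. Since $u_i\le\psi(w_i)$, the condition $u_1+u_2>t$ confines $(u_1,u_2)$ to a right triangle with both legs equal to $2-t+(w_1+w_2)/2$. A similar statement holds for $(u_3,u_4)$. The two leg lengths sum to at most $4-t$, so the product of the two areas is at most $(2-t/2)^4/4$. The same bound holds for the $v_i$. Hence
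\[
\int_0^2W\dd t\le\frac{c^4}{64}\int_0^4t^4\Big(2-\frac t2\Big)^8\dd t=\frac{4096\,c^4}{6435}<0.00079 .
\]
By \eqref{e:BW},
\begin{equation}\label{e:gain3}
\E Y_3-\E Z_3>0.8916\,c^2-0.00079>0.0305 .
\end{equation}

Finally, we substitute \eqref{e:lead}, \eqref{e:gain1}, and \eqref{e:gain3} into \eqref{e:main}:
\begin{align*}
48\,G(P)&<\frac{19}8+\frac{0.94642}2+\frac{1.0630}4+\frac{3\cdot1.2860}{16}\\
&=3.355085<48\cdot0.0699 .
\end{align*}
This completes the proof of Theorem~\ref{t:main}.\hfill$\blacksquare$

\section{Conclusions}

A union of $16$ translates of $D_3^4$ has an NSM below $0.0699$, which improves on the best known $12$-dimensional lattice. The proof shows that this bound is met even by a simple suboptimal encoder, which quantizes each block to $D_3^*$ and then compares at most six candidates.

The new quantizer is not a lattice, so the conjecture that \eqref{e:old} is the lattice optimum remains open. If that conjecture is true, then no lattice is an optimal quantizer in $12$ dimensions.

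We have not determined $G(P)$ exactly, and the flip patterns that were left out can only lower the bound. It would be interesting to know the exact value, and whether glue words with a linear Gray image give better quantizers in neighboring dimensions.

\end{document}
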